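\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\hW}{\widehat W}
\newcommand{\hM}{\widehat M}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\hr}{\widehat\rho}

\title{On the Exact Error Rate of Maximum Likelihood Estimation\\ of Probabilistic Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic principal component analysis (PPCA) identifies its loading matrix only up to a rotation. Datta and Chakrabarty proved that, in a fixed model, the maximum likelihood estimator (MLE) is consistent in the resulting quotient space, as is every estimator whose likelihood ratio against the truth stays bounded below. They left the rate of convergence open.

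We determine the mean squared error of the MLE modulo rotations, from above and from below up to absolute constants, for every sample size $n$, dimension $p$, latent dimension $q<\min(n,p)$ and true parameter. There is no assumption on eigengaps, signal strength, condition number or true rank. The same expression is the local minimax risk. When $pq/n$ is small we also determine the radius of the likelihood ratio set. This gives necessary and sufficient conditions for consistency along arbitrary sequences of models, both for the MLE and for the wider class of estimators. The two conditions are different.
\end{abstract}

\section{Introduction}

The PPCA model of Tipping and Bishop \cite{TB} describes an observation in $\RR^p$ as $x=Wz+\varepsilon$, where $z\sim\mathcal N(0,I_q)$ is latent and $\varepsilon\sim\mathcal N(0,\sigma^2I_p)$ is independent noise. The law of $x$ depends on the loading matrix $W$ only through $WW^T$. An estimate $\hW$ of the true matrix $W_0$ should therefore be judged by
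\[
\rho(\hW,W_0)=\min_{R\text{ orthogonal}}\|\hW-W_0R\|_F .
\]

Datta and Chakrabarty \cite{DC} formalized this with a quotient of the parameter space. For fixed $p$, $q$ and true parameter $(W_0,\sigma_0^2)$, they showed that every estimator whose likelihood is at least a constant multiple of the true likelihood converges in the quotient. Such a statement does not tell us how many observations are needed. Nor does it cover the situations in which dimension reduction is most useful, where $p$ and $q$ are large and the columns of $W_0$ have very different strengths. Some columns may even vanish because $q$ was chosen too large.

One formula covers all these situations. Let $\lambda_1\geq\dots\geq\lambda_q\geq0$ be the eigenvalues of $W_0^TW_0/\sigma_0^2$, and let $\gamma_j=(p-j+1)/n$. We prove that $\EE\rho(\hW,W_0)^2$ lies between two absolute multiples of $\sigma_0^2\Psi$, where
\begin{equation}\label{Psi}
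\Psi=\frac1n\sum_{j=1}^q j\lambda_j+\frac{pq}{n}+\sum_{j=1}^q\frac{\gamma_j}{\lambda_j+\sqrt{\gamma_j}} .
\end{equation}
The first term comes from the sampling fluctuation of the latent variables and the second counts parameters. The third is the price of weak or absent factors.

\textit{The paper makes three contributions.} The first is the two-sided bound just stated, valid whenever $q<\min(n,p)$. The second is a matching local minimax lower bound around every parameter. The third is a two-sided bound on the worst error in the class of estimators considered in \cite{DC}. These results turn the consistency theorem of \cite{DC} into necessary and sufficient conditions.

\textit{The paper is arranged as follows.} Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 collects facts about the quotient metric. The results are stated in Section 5 and proved in Section 6, using lemmas that are stated in Section 7 and proved in the appendix. Sections 8 and 9 discuss limitations and conclude.

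\section{Background and Previous Work}

The closest work is \cite{DC}, which follows Wald \cite{Wald} and Redner \cite{Redner}. In fixed dimension, the limit theory of sample eigenvalues and eigenvectors goes back to Anderson \cite{And}. Tinati and Tu \cite{TT} prove asymptotic normality modulo a symmetry group and apply it to PPCA with known noise variance and correctly specified rank. Drton, McCormack and Windisch \cite{DMW} study the singular points of the model, where $W_0$ is rank deficient, and find the asymptotics of the marginal likelihood there.

In growing dimension, Paul \cite{Paul} describes the sample eigenstructure for finitely many fixed spikes when $p/n$ converges. In that regime Passemier, Li and Yao \cite{PLY} analyze the MLE of $\sigma^2$, and Donoho, Gavish and Johnstone \cite{DGJ} find optimal eigenvalue shrinkers. Bai and Li \cite{BL} treat maximum likelihood with a fixed number of strong factors. Cai, Ma and Wu \cite{CMW} obtain minimax rates for spiked covariance matrices and their principal subspaces. Liao, Tong, Wang and Xiu \cite{LTWX} allow a bounded number of superfluous factors when $p$ is proportional to $n$ and the true factors have comparable, diverging strengths. Several of these papers allow more general noise than we do, or give exact constants in their regimes. We know of no earlier result that determines the order of the loading error at every parameter, or that characterizes consistency along arbitrary sequences of PPCA models.

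A common way to bound $\rho$ is to divide $\|\hW\hW^T-W_0W_0^T\|_F$ by the smallest singular value of $W_0$ \cite{Tu}. This can lose a condition number and is void when $\lambda_q=0$. We work directly with $\rho$, which is the Bures--Wasserstein distance \cite{BJL}. A bound in this distance for the unconstrained sample covariance appears in \cite{NK}. We borrow the doubly stochastic overlap matrix from Hoffman and Wielandt (see \cite{Bha}). Measuring a perturbation relative to the population spectrum is in the spirit of Jirak and Wahl \cite{JW}, and the scale $b$ of Section 6 is a variant of the effective-dimension calibration in ridge regression \cite{CD}. The minimax bound uses Assouad's method \cite{Tsy}.

\section{Problem Statement}

\textbf{Notation.} The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Eigenvalues are listed in decreasing order. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $x\lesssim y$ for $x\leq Cy$, and $x\asymp y$ for $x\lesssim y\lesssim x$. Put $\gamma=p/n$ and $m=p-q$, and set $\lambda_j=0$ for $q<j\leq p$.

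\medskip\noindent\textbf{The PPCA model.} Let $\Theta=\RR^{p\times q}\times(0,\infty)$, and let $\Sigma_\theta=WW^T+\sigma^2I$ for $\theta=(W,\sigma^2)$. We observe independent $x_1,\dots,x_n\sim\mathcal N(0,\Sigma)$, where $\Sigma=\Sigma_{\theta_0}$ and $\theta_0=(W_0,\sigma_0^2)$. Our only standing assumption is
\[
1\leq q<\min(n,p).
\]
It cannot be dropped: $\sigma^2$ is not identifiable if $q\geq p$, and the likelihood is unbounded if $n\leq q<p$.

Let $S=n^{-1}\sum_ix_ix_i^T$ have eigenvalues $\delta_j$ and orthonormal eigenvectors $u_j$. By \cite{TB}, the likelihood $\mathcal L(\theta)$ is maximized at $\widehat\theta=(\hW,\widehat\sigma^2)$, where
\[
\widehat\sigma^2=s:=\frac1m\sum_{j>q}\delta_j,\qquad
\hW\hW^T=\hM:=\sum_{j\leq q}\hl_ju_ju_j^T,\qquad \hl_j:=\delta_j-s .
\]
We set $\hl_j=0$ for $j>q$. The estimators in \cite[Theorem 5.2]{DC} take values, for some fixed $t\geq0$, in the likelihood ratio set
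\[
\mathcal A_t=\{\theta\in\Theta:\mathcal L(\theta)\geq e^{-t}\mathcal L(\theta_0)\}.
\]
We ask how far $\widehat\theta$, and the farthest point of $\mathcal A_t$, lie from $\theta_0$.

\section{A primer on the quotient metric}

The space used in \cite{DC} is $\Theta/\mathcal C$, in which $\mathcal C=\{\theta:\Sigma_\theta=\Sigma\}$ is collapsed to a point. In its metric, $\bar d([\theta],[\theta_0])$ is the Euclidean distance from $\theta$ to $\mathcal C$. Since $q<p$, the smallest eigenvalue of $\Sigma_\theta$ is $\sigma^2$. So $\mathcal C$ consists of the points $(W_0R,\sigma_0^2)$ with $R$ orthogonal, and
\begin{equation}\label{dbar}
\bar d([\theta],[\theta_0])^2=\rho(W,W_0)^2+(\sigma^2-\sigma_0^2)^2 .
\end{equation}

We extend $\rho$ to any two matrices with $p$ rows by appending zero columns. Then $\rho(A,B)^2=\|A\|_F^2+\|B\|_F^2-2\|A^TB\|_1$. This depends only on $AA^T$ and $BB^T$, and $\rho$ obeys the triangle inequality.

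\begin{lemma}\label{metric}
Let $AA^T$ and $BB^T$ have eigenvalues $\mu_i$ and $\mu_j'$, with orthonormal eigenvectors $v_i$ and $v_j'$. Let $P_{ij}=(v_i^Tv_j')^2$, a doubly stochastic matrix, and let $\rho=\rho(A,B)$.
\begin{enumerate}
\item[(a)] $\sum_j(\sqrt{\mu_j}-\sqrt{\mu_j'})^2\leq\rho^2\leq\sum_{i,j}(\sqrt{\mu_i}-\sqrt{\mu_j'})^2P_{ij}$. The second inequality is an equality if $AA^T$ and $BB^T$ commute.
\item[(b)] For symmetric $T$,
\[
|\tr((AA^T-BB^T)T)|\leq\rho\,(\|TA\|_F+\|TB\|_F)\leq2\rho\|TB\|_F+\rho^2\|T\|.
\]
\item[(c)] For $y_j\geq0$, with $0/0=0$,
\[
\Big(\sum_j\frac{y_j^2}{\mu_j+y_j}\Big)^{1/2}\leq\Big(\sum_j\frac{y_j^2}{\mu_j'+y_j}\Big)^{1/2}+\rho .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Rotate $B$ so that $\|A-B\|_F=\rho$. The first inequality in (a) is Mirsky's inequality for singular values. The right side of (a) is $\|(AA^T)^{1/2}-(BB^T)^{1/2}\|_F^2$, which is at least $\rho^2$. In the commuting case the product of the two square roots is positive semidefinite, so its trace equals its nuclear norm and equality holds. For (b), use $AA^T-BB^T=(A-B)A^T+B(A-B)^T$. Part (c) follows from (a), because $w\mapsto y/\sqrt{w^2+y}$ is $1$-Lipschitz.
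\end{proof}

\section{Theoretical Results}

Recall $\Psi$ from \eqref{Psi}. All constants below are independent of $n,p,q$ and $\theta_0$.

\begin{theorem}[Exact order of the error]\label{main}
For all $1\leq q<\min(n,p)$ and all $\theta_0\in\Theta$,
\[
\EE\rho(\hW,W_0)^2\leq C\sigma_0^2\Psi
\qquad\text{and}\qquad
\PP\big(\rho(\hW,W_0)^2\geq c\,\sigma_0^2\Psi\big)\geq c .
\]
In particular $\EE\rho(\hW,W_0)^2\asymp\sigma_0^2\Psi$. Also $\EE(\widehat\sigma^2-\sigma_0^2)^2\leq C\sigma_0^4\gamma\leq C\sigma_0^4\Psi$.
\end{theorem}

For example, $\Psi\asymp pq/n$ if all $\lambda_j\asymp1$, and $\Psi\asymp pq^2/n$ if all $\lambda_j\asymp p$. If $W_0=0$, then $\Psi\asymp q(\gamma+\sqrt\gamma)$. In a fixed model the error $\rho$ has order $n^{-1/2}$ when $W_0$ has rank $q$, and order $n^{-1/4}$ otherwise.

No estimator does better on a neighbourhood whose radius is comparable to this error.

\begin{theorem}[Local minimax optimality]\label{minimax}
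For any $\theta_0$, let $\mathcal B=\{W\in\RR^{p\times q}:\rho(W,W_0)\leq3\sigma_0\sqrt\Psi\}$. Then
\[
\inf_{\widetilde W}\sup_{W\in\mathcal B}\EE_{(W,\sigma_0^2)}\rho(\widetilde W,W)^2
\asymp\sup_{W\in\mathcal B}\EE_{(W,\sigma_0^2)}\rho(\hW,W)^2\asymp\sigma_0^2\Psi .
\]
The infimum is over all estimators, including those that know $\theta_0$.
\end{theorem}

The likelihood ratio set is governed by a different quantity. For $\alpha>0$ let
\begin{equation}\label{Lambda}
\Lambda(\alpha)=\alpha^2(1+\lambda_1)+\max_{j\leq q}\frac{\alpha^2}{\lambda_j+\alpha/\sqrt{q-j+1}}+\sum_{j\leq q}\frac{\alpha^2/m}{\lambda_j+\alpha/\sqrt m}.
\end{equation}
This function is increasing, and $\Lambda(u\alpha)\leq u^2\Lambda(\alpha)$ for $u\geq1$.

\begin{theorem}[Radius of the likelihood ratio set]\label{wald}
There is an absolute $\alpha_0>0$ with the following property. Let $t\geq0$ and suppose that $\alpha:=\sqrt{(pq+t)/n}\leq\alpha_0$.
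\begin{enumerate}
\item[(a)] With probability at least $1-e^{-pq-t}$, every $\theta=(W,\sigma^2)\in\mathcal A_t$ satisfies
\[
\rho(W,W_0)^2\leq C\sigma_0^2\Lambda(\alpha),\qquad
\Big|\frac{\sigma^2}{\sigma_0^2}-1\Big|\leq\frac{C\alpha}{\sqrt m},\qquad
\|\Sigma^{-1/2}\Sigma_\theta\Sigma^{-1/2}-I\|_F\leq C\alpha .
\]
\item[(b)] With probability at least $c$, some $\theta\in\mathcal A_t$ satisfies $\rho(W,W_0)^2\geq c\,\sigma_0^2\Lambda(\alpha)$.
\end{enumerate}
\end{theorem}

\begin{cor}[Characterization of consistency]\label{iff}
Fix $\sigma_0$, and let $p$, $q$, $W_0$ and $t\geq0$ depend on $n$ in any way, with $q<\min(n,p)$.
\begin{enumerate}
\item[(a)] $\bar d([\widehat\theta],[\theta_0])\to0$ in probability if and only if $\Psi\to0$. For any $r_n>0$, $\rho(\hW,W_0)/r_n\to0$ in probability if and only if $\Psi/r_n^2\to0$.
\item[(b)] $\sup_{\theta\in\mathcal A_t}\bar d([\theta],[\theta_0])\to0$ in probability if and only if $\Lambda\big(\sqrt{(pq+t)/n}\big)\to0$.
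\item[(c)] The convergence in (b) is almost sure if $\Lambda\big(\sqrt{(pq+t+\log n)/n}\big)\to0$.
\end{enumerate}
\end{cor}

Taking $r_n=\|W_0\|_F$ in (a) describes the relative error. If all $\lambda_j\asymp p$, it vanishes exactly when $q/n\to0$, however large $p$ is. The conditions in (a) and (b) differ even for $t=0$; see Appendix A.1.

For a fixed model, (c) contains \cite[Theorem 5.2]{DC} and allows any $t=o(n)$. Theorem \ref{wald}(a), with $t$ a small multiple of $n$, and the Borel--Cantelli lemma give \cite[Theorem 5.1]{DC}. The last bound in Theorem \ref{wald}(a) gives their covariance consistency result with a rate and without compactness.

\section{Proof of theoretical results}

By rotation and scale equivariance we assume from now on that $\sigma_0=1$ and that $W_0$ is the $p\times q$ diagonal matrix with entries $\sqrt{\lambda_j}$. Put $M=W_0W_0^T$ and $\ell_j=1+\lambda_j$, so that $\Sigma=I+M=\diag(\ell_j)$. Write the $p\times n$ data matrix as $X=\Sigma^{1/2}G$ with $G$ standard Gaussian, and set
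\[
F=GG^T/n-I,\qquad E=S-\Sigma=\Sigma^{1/2}F\Sigma^{1/2},\qquad\hr=\rho(\hW,W_0).
\]
The subscript $22$ denotes the lower right $m\times m$ block. Cauchy interlacing gives
\begin{equation}\label{inter}
\delta_p\leq s\leq\delta_{q+1}\leq1+\|E_{22}\|,\qquad s\leq m^{-1}\tr S_{22}\sim\chi^2_{nm}/(nm).
\end{equation}

The proofs are organized around the scale at which weak factors become indistinguishable from noise. Let $b>0$ be the solution of
\begin{equation}\label{b}
b=\gamma+\frac1n\sum_{j=1}^p\frac1{\lambda_j+b}.
\end{equation}
It exists and is unique because the right side decreases from $\infty$ to $\gamma$. Define
\[
K_j=\lambda_j+b,\quad K=M+bI,\quad\beta_j=1+\frac1{K_j},\quad\Gamma=K^{-1}\Sigma,\quad
\Phi=\frac1n\sum_{j\leq q}\sum_{i=j}^p\ell_i\beta_j .
\]
Note that $\ell_j/K_j\leq\beta_j$. Lemma \ref{scale} shows that $\Phi\asymp\Psi$. For $a>0$ let $\mathcal E_a$ be the event
\[
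-\tfrac12(M+aI)\preceq E\preceq\tfrac12(M+aI).
\]
These events increase with $a$.

We use standard eigenvalue inequalities \cite{Bha}, Gaussian and chi-square concentration \cite{Ver}, and the following three results.
\begin{enumerate}
\item[(G1)] \cite{KL} Let $\widehat A$ be the sample second moment matrix of $n$ independent $\mathcal N(0,A)$ vectors. For $u\geq1$, with probability at least $1-e^{-u}$,
\[
\|\widehat A-A\|\lesssim\sqrt{\|A\|y}+y,\qquad y=(\tr A+u\|A\|)/n .
\]
By integration, $(\EE\|\widehat A-A\|^4)^{1/4}$ obeys the same bound with $y=\tr A/n$.
\item[(G2)] \cite{DS} For $k\geq l$, with probability at least $1-2e^{-u^2/2}$, all $l$ singular values of a standard Gaussian $k\times l$ matrix lie within $\sqrt l+u$ of $\sqrt k$.
\item[(G3)] (Chevet's inequality \cite{Ver}) For a standard Gaussian matrix $Z$ and fixed $A,B$, we have $\EE\|AZB\|\lesssim\|A\|_F\|B\|+\|A\|\|B\|_F$.
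\end{enumerate}

\begin{proof}[Proof of Theorem \ref{main}: upper bounds]
Take $c_1,C_1$ from Lemma \ref{conc}. By Lemma \ref{scale}(a) there is an absolute $c_0>0$ such that $\gamma<c_0$ implies $C_1b\leq1$.

\emph{Case $\gamma<c_0$.} Let $a_*$ be the least $a\geq C_1b$ for which $\mathcal E_a$ holds. By Lemma \ref{conc} and $nb^2\geq1$,
\[
\EE[a_*^2;\,a_*\leq1]\leq C_1^2b^2+\int_0^\infty2ae^{-c_1na^2}da\lesssim b^2,\qquad\PP(a_*>1)\leq e^{-c_1n}.
\]
Apply Lemma \ref{pert} with $a=a_*$, and replace $a_*$ by $b\leq a_*$ in the denominators. Since $\EE E_{ij}^2\leq2\ell_i\ell_j/n$, Lemma \ref{scale}(c) gives
\[
\EE[\hr^2;\,a_*\leq1]\lesssim\sum_{j\leq q}\sum_{i\geq j}\frac{\ell_i\ell_j}{nK_j}+b^2\sum_{j\leq q}\frac1{K_j}\lesssim\Psi .
\]
On $\{a_*>1\}$ use $\hr^2\leq\tr S+\tr\Sigma$ and $\EE(\tr S)^2\leq3(\tr\Sigma)^2$. By Cauchy--Schwarz this event contributes at most $Ce^{-c_1n/2}\tr\Sigma\lesssim\tr\Sigma/n\leq\Psi$.

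\emph{Case $\gamma\geq c_0$.} Write $X=W_0Z+Y$ with independent standard Gaussian matrices $Z$ and $Y$. Let $X_q$ be the rank-$q$ truncated singular value decomposition of $X$. Then $\|X-X_q\|\leq\|Y\|$. Hence $s\leq\|Y\|^2/n$, and $\|X_q-W_0Z\|_F^2\leq8q\|Y\|^2$ because this difference has rank at most $2q$. By Lemma \ref{metric}(a), $\rho(\hW,X_q/\sqrt n)^2\leq qs$. So (G2) gives
\[
\EE\rho(\hW,W_0Z/\sqrt n)^2\lesssim q(1+\gamma)\lesssim q\gamma .
\]
Bartlett's decomposition gives $ZZ^T/n=LL^T$ with $L$ lower triangular, $L_{jj}\geq0$, $nL_{jj}^2\sim\chi^2_{n-j+1}$, and $\sqrt nL_{jk}\sim\mathcal N(0,1)$ for $k<j$. We have $\EE(L_{jj}-1)^2\leq\EE(L_{jj}^2-1)^2\leq(j+1)/n$. Therefore
\[
\EE\rho(W_0Z/\sqrt n,W_0)^2\leq\EE\|W_0(L-I)\|_F^2\leq\frac2n\sum_{j\leq q}j\lambda_j .
\]
The triangle inequality gives $\EE\hr^2\lesssim\Psi$.

\emph{The noise variance.} Since $\Sigma\succeq I$, we have $\delta_p\geq1-\|F\|$. By \eqref{inter}, $|s-1|\leq\|F\|$, so $\EE(s-1)^2\lesssim\gamma$ when $\gamma\leq1$. When $\gamma>1$, use $\EE s^2\leq3$, which also follows from \eqref{inter}.
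\end{proof}

\begin{proof}[Proof of Theorem \ref{main}: lower bound]
Call a deterministic quantity $y$ \emph{attained} if $\PP(\hr^2\geq cy)\geq c$. We must show that $\Phi$ is attained. Let $\kappa\in(0,1]$ be an absolute constant, to be fixed in Step 4, and let $r=\#\{j\leq q:\lambda_j\geq\kappa b\}$. Put
\[
\Phi_1=\frac1n\sum_{j\leq r}\sum_{i>j}\ell_i\beta_j,\qquad\Phi_2=\frac1n\sum_{r<j\leq q}\sum_{i\geq j}\ell_i\beta_j .
\]
The terms of $\Phi$ missing from these sums are $\ell_j\beta_j/n\leq(\lambda_j+2\beta_j)/n$ for $j\leq r$. The terms of $\Phi_1$ with $i=p$ show that $\sum_{j\leq r}\beta_j/n\leq\Phi_1$. Those with $j=1$ show that $\sum_{2\leq i\leq r}\lambda_i/n\leq\Phi_1$. Thus
\[
\Phi\leq\lambda_1/n+4\Phi_1+\Phi_2 .
\]
If $\Phi_2<\Phi/2$, Steps 1 and 2 finish the proof. Otherwise Steps 3 and 4 do.

\emph{Step 1: $\lambda_1/n$ is attained.} The first diagonal entry $S_{11}\sim\ell_1\chi_n^2/n$ is independent of $\tr S_{22}$. With probability at least $c$, both $S_{11}\geq\ell_1(1+n^{-1/2})$ and $\tr S_{22}\leq m$. Then $\hl_1\geq S_{11}-1\geq\lambda_1(1+n^{-1/2})$, and Lemma \ref{metric}(a) applies.

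\emph{Step 2: $\Phi_1$ is attained.} Constants in this step may depend on $\kappa$. Define a symmetric matrix $T$ by $T_{ij}=E_{ij}/(K_i+K_j)$ if $i\neq j$ and $\min(i,j)\leq r$, and $T_{ij}=0$ otherwise. Put
\[
Q=\tr(ET)=\sum_{i,j}T_{ij}^2(K_i+K_j)=2\|TK^{1/2}\|_F^2 .
\]
For $j\leq r$ we have $\ell_j/K_j\geq\kappa\beta_j/2$, so $\EE Q\geq\kappa\Phi_1/2$. For $i\neq j$ we have $\EE E_{ij}^4\leq9(\EE E_{ij}^2)^2$, so $\EE Q^2\leq9(\EE Q)^2$. By the Paley--Zygmund inequality, $\PP(Q\geq\EE Q/2)\geq1/36$.

Let $H=K^{-1/2}EK^{-1/2}$. For a large absolute $C_2$, each of the events $\|H\|\leq C_2$ and $\delta_p\geq1-C_2b$ fails with probability at most $1/200$. For the first, use Lemma \ref{conc} and Markov's inequality. The second is trivial if $C_2b\geq1$. Otherwise it follows from $\mathcal E_{C_2b}$, which fails with probability at most $e^{-c_1C_2^2}$. We work on the intersection of these two events with $\{Q\geq\EE Q/2\}$.

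Obtain $H^\circ$ from $H$ by erasing the diagonal and the block of indices greater than $r$. Then $\|H^\circ\|\leq3\|H\|$ and
\[
T=\int_0^\infty K^{1/2}e^{-uK}H^\circ K^{1/2}e^{-uK}\,du .
\]
Since $\int_0^\infty Ke^{-2uK}du=I/2$, Cauchy--Schwarz gives $\|T\|\leq\|H^\circ\|/2\lesssim1$.

The residual $S_\perp=S-\hM-sI$ satisfies $S_\perp\hW=0$. Also $\|S_\perp\|\leq\delta_{q+1}-\delta_p\lesssim b$, by \eqref{inter} and $\|E_{22}\|\leq b\|H\|$. As $\tr T=0$,
\[
Q=\tr((\hM-M)T)+\tr(S_\perp T).
\]
By Lemma \ref{metric}(b), the first term is at most $C(\hr\sqrt Q+\hr^2)$. For the second, write $T=AW_0^T+W_0A^T$, where $A_{ij}=T_{ij}/\sqrt{\lambda_j}$ for $j\leq r$, $i>j$, and $A_{ij}=0$ otherwise. Since $b^2/\lambda_j\leq K_j/\kappa$ for $j\leq r$, we have $b^2\|A\|_F^2\leq Q/\kappa$. Rotate $\hW$ so that $\|\hW-W_0\|_F=\hr$. Then
\[
\tr(S_\perp T)=2\tr\big((W_0-\hW)^TS_\perp A\big)\lesssim\hr\sqrt Q .
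\]
So $Q\lesssim\hr\sqrt Q+\hr^2$, which gives $\hr^2\gtrsim Q\gtrsim\Phi_1$.

\emph{Step 3: $\Phi_2$ is attained if $\gamma>C_0$, where $C_0\geq32$ is a large absolute constant.} Here $1\leq b\leq2\gamma$, so $\Phi_2\leq2q(p+qb)/n\lesssim q\gamma$. The last $m\geq p-n$ rows of $X$ form a standard Gaussian matrix $X'$. By (G2), \eqref{inter} and Markov's inequality, with probability at least $1/2$ all $n$ singular values of $X'$ are at least $\sqrt p/2$ and $s\leq4$. Then $\delta_q\geq\gamma/4\geq2s$.

Up to rotation, $\hW=XVD/\sqrt n$. Here $V$ consists of the first $q$ right singular vectors of $X$, and $D=\diag(\sqrt{1-s/\delta_j})\succeq I/\sqrt2$. The last $m$ rows of $W_0R$ vanish for every $R$. Hence $\hr^2\geq\|X'VD\|_F^2/n\geq q\gamma/8$.

\emph{Step 4: $\Phi$ is attained if $\gamma\leq C_0$ and $\Phi_2\geq\Phi/2$.} No constant in this step depends on $\kappa$. Let $k=q-r\geq1$, $J=\{r+1,\dots,p\}$ and $N=|J|=k+m\geq2$. We have $b\lesssim1$, and $b\leq K_j\leq2b$ for $j\in J$. By \eqref{b}, $b\geq N/(2nb)$. With Lemma \ref{scale}(c) this gives
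\[
kb\leq2b^2\sum_{j\leq q}\frac1{K_j}\lesssim\Phi\leq2\Phi_2\lesssim\frac{kN}{nb}\leq2kb .
\]
Therefore $\Phi\asymp kb$ and $b\asymp\sqrt{N/n}$.

Let $\mu_1\geq\dots\geq\mu_N$ be the eigenvalues of $S_{JJ}$. Let $\mu_+$ be the mean of the first $k$ of them and $\mu_-$ the mean of the last $m$. Since $S\preceq\hM+(s+\hl_q)I$,
\[
k\mu_+\leq\tr\hM_{JJ}+ks+k\hl_q .
\]
Interlacing gives $s\leq\mu_-$ and $\tr\hM_{JJ}\geq\sum_{j>r}\hl_j\geq k\hl_q$. Thus $2\tr\hM_{JJ}\geq k(\mu_+-\mu_-)$. Split $J$ into $J_1$ and $J_2$ as in Lemma \ref{nuc}. Then
\[
N(\mu_+-\mu_-)\geq\|S_{JJ}-\mu_kI\|_1\geq\|S_{J_1J_2}\|_1\geq\|F_{J_1J_2}\|_1,
\]
where the last step uses $\Sigma\succeq I$. By Lemma \ref{nuc}, with probability at least $c$ we have $\tr\hM_{JJ}\geq c_2kb$, for an absolute $c_2\in(0,1]$. Now fix $\kappa=c_2/4$, so that $\tr M_{JJ}\leq c_2kb/4$. Restricting to the rows in $J$ gives
\[
\hr\geq(\tr\hM_{JJ})^{1/2}-(\tr M_{JJ})^{1/2}\geq\tfrac12\sqrt{c_2kb}\gtrsim\sqrt\Phi .\qedhere
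\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax}]
By parts (a) and (c) of Lemma \ref{metric}, and since $q<n$, the value of \eqref{Psi} at $W$ is at most $C(\Psi+\rho(W,W_0)^2)$. Theorem \ref{main} therefore bounds the risk of the MLE on $\mathcal B$ by $C\Psi$. It remains to prove the lower bound for an arbitrary estimator $\widetilde W$.

\emph{A hypercube.} Choose $\mathcal I$ to be either $\{(i,j):j\leq i\leq q\}$ or $\{(i,j):j\leq q<i\leq p\}$, so that $\sum_{\mathcal I}\ell_i\beta_j/n\geq\Phi/2$. Let $a_{ij}=\eta\sqrt{\ell_i\beta_j/n}$, with $\eta$ a small absolute constant. For $\xi\in\{\pm1\}^{\mathcal I}$, let $D_\xi\in\RR^{p\times q}$ have entries $\xi_{ij}a_{ij}$ on $\mathcal I$ and zeros elsewhere. Let $\overline W$ be the $p\times q$ diagonal matrix with entries $\sqrt{K_j}$, and put $W_\xi=\overline W+D_\xi$. By Lemma \ref{scale}(c),
\[
\|\overline W-W_0\|_F^2\leq b^2\sum_{j\leq q}K_j^{-1}\leq6\Psi,\qquad\|D_\xi\|_F^2\lesssim\eta^2\Psi .
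\]
So every $W_\xi$ lies in $\mathcal B$ if $\eta$ is small.

Call $\xi$ \emph{good} if $\|K^{-1/2}D_\xi\|\leq1/4$. In that case $\|K^{-1/2}W_\xi\|\leq5/4$. A uniform sign pattern on $\mathcal I$ is $\sqrt{\pi/2}$ times the conditional expectation of a standard Gaussian $p\times q$ matrix $Z$ given its signs on $\mathcal I$. Jensen's inequality, (G3) and Lemma \ref{scale}(b) therefore give, for uniform $\xi$,
\[
\EE\|K^{-1/2}D_\xi\|\lesssim\eta n^{-1/2}\,\EE\|\Gamma^{1/2}Z\diag(\beta_1,\dots,\beta_q)^{1/2}\|\lesssim\eta .
\]
Thus at least $7/8$ of all $\xi$ are good if $\eta$ is small.

\emph{Separation.} Let $\xi,\xi'$ be good, and put $D=D_\xi-D_{\xi'}$ and $\overline D=(D_\xi+D_{\xi'})/2$. Let $L$ be the lower triangular $p\times p$ matrix with $L_{ij}=D_{ij}/\sqrt{K_j}$ for $j\leq q$ and with all other columns zero. Put $T=L+L^T$. Since $K_i\leq K_j$ for $i\geq j$, we have $\|TK^{1/2}\|_F\leq2\|D\|_F$, and so $\|T\overline D\|_F\leq\|D\|_F/2$. Moreover $\langle T\overline W,D\rangle=\|D\|_F^2+\sum_jD_{jj}^2$. Hence
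\[
\tr\big((W_\xi W_\xi^T-W_{\xi'}W_{\xi'}^T)T\big)=2\langle T(\overline W+\overline D),D\rangle\geq\|D\|_F^2 .
\]
By Lemma \ref{metric}(b), the left side is at most $5\|D\|_F\,\rho(W_\xi,W_{\xi'})$. Therefore
\begin{equation}\label{sep}
\|D_\xi-D_{\xi'}\|_F\leq5\rho(W_\xi,W_{\xi'}).
\end{equation}

\emph{Divergence.} Let $\Sigma_\xi=I+W_\xi W_\xi^T$. For good $\xi$ and $(i,j)\in\mathcal I$, with $w=W_\xi e_j$, we claim that
\begin{equation}\label{quad}
e_i^T\Sigma_\xi^{-1}e_i\leq2/\ell_i,\qquad w^T\Sigma_\xi^{-1}w\leq4/\beta_j .
\end{equation}
The first bound is trivial if $i>q$. If $i\leq q$, the last $m$ rows of $W_\xi$ vanish. Goodness then gives $W_\xi W_\xi^T\succeq\frac9{16}\overline W\,\overline W^T$, so $\Sigma_\xi\succeq\Sigma/2$. For the second bound, $w$ is supported on the indices $j,\dots,p$, so $\|w\|\leq\frac54\sqrt{K_j}$. Now use $w^T\Sigma_\xi^{-1}w\leq\min(1,\|w\|^2)$.

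Suppose that good $\xi,\xi'$ differ only at $(i,j)$, and let $w'=W_{\xi'}e_j$. Then $\Sigma_{\xi'}-\Sigma_\xi=\pm2a_{ij}(e_iw'^T+we_i^T)$. By \eqref{quad}, the sum of the two Kullback--Leibler divergences between the laws of the samples is
\[
\frac n2\|\Sigma_\xi^{-1/2}(\Sigma_{\xi'}-\Sigma_\xi)\Sigma_{\xi'}^{-1/2}\|_F^2\lesssim\frac{na_{ij}^2}{\ell_i\beta_j}=\eta^2 .
\]
For small $\eta$, Pinsker's inequality bounds their total variation distance by $1/2$.

\emph{Conclusion.} Let $\widehat\xi$ minimize $\rho(\widetilde W,W_\xi)$ over good $\xi$. By \eqref{sep}, for every good $\xi$,
\[
100\,\rho(\widetilde W,W_\xi)^2\geq4\sum_{\mathcal I}a_{ij}^2\,\mathbf 1\{\widehat\xi_{ij}\neq\xi_{ij}\}.
\]
In each coordinate direction, at least $3/4$ of the edges of the cube have two good endpoints. On such an edge, the two probabilities of misestimating that coordinate sum to at least $1/2$. Averaging over good $\xi$ gives a risk of at least $c\sum_{\mathcal I}a_{ij}^2\gtrsim\Psi$.
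\end{proof}

\begin{proof}[Proof of Theorem \ref{wald}]
Let $h(y)=y-1-\log y$. We take $\alpha_0<1$, so that $p<n$.

(a) For $\theta\in\Theta$ let $\Omega=\Sigma^{1/2}\Sigma_\theta^{-1}\Sigma^{1/2}$ and $z=\|\Omega-I\|_F$. Then
\[
\frac2n\log\frac{\mathcal L(\theta_0)}{\mathcal L(\theta)}=\tr h(\Omega)+\tr((\Omega-I)F).
\]
The matrix $\Omega-I$ has the form $aI+B$ with $B$ symmetric of rank at most $2q$. Let $\nu$ be the supremum of $|\tr(\Delta F)|$ over all $\Delta$ of this form with $\|\Delta\|_F\leq1$. Since $h(y)\geq(y-1)^2/(2\max(1,y))$, every $\theta\in\mathcal A_t$ satisfies
\[
\frac{z^2}{2(1+z)}\leq\nu z+\frac{2t}n .
\]
If $\nu\leq1/8$ and $t/n\leq1/32$, this rules out $z\geq1$ and then yields
\begin{equation}\label{z}
z\leq4\nu+\sqrt{8t/n}.
\end{equation}

Let $\|F\|_*$ be the Euclidean norm of the $\min(4q,p)$ largest absolute eigenvalues of $F$. If $p\leq4q$, then $\nu\leq\|F\|_*$. If $p>4q$, then $a$ is an eigenvalue of $\Delta$ with multiplicity at least $p/2$, so $|a|\leq\sqrt{2/p}$ and $\|B\|_F\leq3$. In both cases
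\[
\nu\lesssim|\tr F|/\sqrt p+\|F\|_* .
\]
Let $Y$ be the Euclidean norm of the $\min(4q,p)$ largest of the numbers $|s_i(G)/\sqrt n-1|$, where $s_i(G)$ are the singular values of $G$. By Mirsky's inequality, $Y$ is an $n^{-1/2}$-Lipschitz function of $G$. By (G2), $\EE Y\lesssim\sqrt{q\gamma}\leq\alpha$. Also $n\tr F+np\sim\chi^2_{np}$. Concentration therefore gives $Y+|\tr F|/\sqrt p\leq C\alpha$ with probability at least $1-e^{-n\alpha^2}$.

For small $\alpha_0$ we then have $Y\leq1$, so $\|F\|_*\leq3Y$ and $\nu\lesssim\alpha$. By \eqref{z}, $z\leq C\alpha\leq1/2$ throughout $\mathcal A_t$. The first two claims follow from Lemma \ref{ball}, and the third from $\|\Omega^{-1}-I\|_F\leq2z$.

(b) For small $\alpha_0$, (G1) gives $\PP(\|F\|>1/2)\leq e^{-cn}$, and $n\geq\alpha_0^{-2}$. So by Lemma \ref{slack}, with probability at least $c$,
\[
\log\mathcal L(\widehat\theta)-\log\mathcal L(\theta_0)\geq c_3pq,\qquad S\succeq\Sigma/2,
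\]
for an absolute $c_3\in(0,1]$. On this event $s\geq1/2$ and $\delta_1\geq\ell_1/2$. Moreover $\mathcal A_t$ contains every $\theta$ with $\log\mathcal L(\widehat\theta)-\log\mathcal L(\theta)\leq c_3n\alpha^2$.

Consider $\theta$ with $WW^T=\sum_{j\leq q}(\hl_j+y_j)u_ju_j^T$ and $\sigma^2=s-v$. It satisfies
\begin{equation}\label{cost}
\frac2n\log\frac{\mathcal L(\widehat\theta)}{\mathcal L(\theta)}=\sum_{j\leq q}h\Big(\frac{\delta_j}{\delta_j+y_j-v}\Big)+m\,h\Big(\frac s{s-v}\Big).
\end{equation}
For a small absolute $\eta>0$ we make three choices, in which all unspecified quantities are zero:
\begin{enumerate}
\item[(i)] $y_1=\eta\alpha\ell_1$;
\item[(ii)] $y_j=\eta\alpha/\sqrt{q-j_0+1}$ for $j_0\leq j\leq q$, where $j_0$ attains the maximum in \eqref{Lambda};
\item[(iii)] $y_1=\dots=y_q=v=\eta\alpha/\sqrt m$.
\end{enumerate}
In each case \eqref{cost} is at most $C\eta^2\alpha^2$, so $\theta\in\mathcal A_t$. The commuting case of Lemma \ref{metric}(a) gives $\sum_jy_j^2/(\hl_j+y_j)\leq4\rho(W,\hW)^2$. By Lemma \ref{metric}(c),
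\[
\Big(\sum_{j\leq q}\frac{y_j^2}{\lambda_j+y_j}\Big)^{1/2}\leq2\rho(W,\hW)+\hr\leq5\max\{\rho(W,W_0),\hr\}.
\]
For the three choices, the sum on the left is at least $\eta^2$ times the first, second and third term of \eqref{Lambda}, respectively. Both $\theta$ and $\widehat\theta$ lie in $\mathcal A_t$, so (b) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{iff}]
Part (a) follows from Theorem \ref{main} and \eqref{dbar}.

For (b), let $\alpha^2=(pq+t)/n$ and note that $\alpha^2\leq\Lambda(\alpha)$. Suppose $\Lambda(\alpha)\to0$. Choose $u_n\to\infty$ with $u_n\Lambda(\alpha)\to0$, and apply Theorem \ref{wald}(a) to $\mathcal A_{t+u_n}\supseteq\mathcal A_t$. This proves sufficiency. Taking $u_n=2\log n$ and using the Borel--Cantelli lemma proves (c).

Conversely, suppose the supremum tends to zero in probability. Since $\widehat\theta\in\mathcal A_t$, part (a) gives $pq/n\to0$. For large $n$, decrease $t$ if necessary so that $\alpha$ is replaced by $\min(\alpha,\alpha_0)$. This only shrinks $\mathcal A_t$, so Theorem \ref{wald}(b) gives $\Lambda(\min(\alpha,\alpha_0))\to0$. Since $\Lambda(\alpha_0)\geq\alpha_0^2$, it follows that $\Lambda(\alpha)\to0$.
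\end{proof}

\section{Auxiliary Lemmas}

We keep the normalization and notation of Section 6. The proofs are in Appendix A.2 and do not use the results of Section 5.

\begin{lemma}\label{scale}
Let $\bar b=\min(b,1)$.
\begin{enumerate}
\item[(a)] $\gamma\leq b\leq\gamma+\sqrt\gamma$, $nb^2\geq m$, and $K_j\geq\sqrt{\gamma_j}$ for $j\leq q$.
\item[(b)] $\|\Gamma\|\leq1/\bar b$, $\tr\Gamma\leq2n\bar b$, $\max_j\beta_j\leq2/\bar b$, and $\sum_{j\leq q}\beta_j\leq2n\bar b$.
\item[(c)] $b^2\sum_{j\leq q}K_j^{-1}\leq6\Psi$ and $\Phi\asymp\Psi$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{conc}
We have $\EE\|K^{-1/2}EK^{-1/2}\|\lesssim1$. There are absolute constants $c_1>0$ and $C_1\geq1$ such that $\PP(\mathcal E_a)\geq1-e^{-c_1na^2}$ whenever $C_1b\leq a\leq1$.
\end{lemma}

\begin{lemma}\label{pert}
For every $a>0$, on $\mathcal E_a$,
\[
\hr^2\lesssim\sum_{j\leq q}\frac1{\lambda_j+a}\Big(a^2+\sum_{i=j}^pE_{ij}^2\Big).
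\]
\end{lemma}

\begin{lemma}\label{nuc}
Let $2\leq N\leq C_0n$, and let $J_1,J_2\subseteq\{1,\dots,p\}$ be disjoint, with sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Then $\PP(\|F_{J_1J_2}\|_1\geq cN^{3/2}/\sqrt n)\geq c$, where $c$ depends only on $C_0$.
\end{lemma}

\begin{lemma}\label{ball}
Let $\theta=(W,\sigma^2)$ and $\Omega=\Sigma^{1/2}\Sigma_\theta^{-1}\Sigma^{1/2}$. If $0<\alpha\leq1/2$ and $\|\Omega-I\|_F\leq\alpha$, then $|\sigma^2-1|\leq2\alpha/\sqrt m$ and $\rho(W,W_0)^2\lesssim\Lambda(\alpha)$.
\end{lemma}

\begin{lemma}\label{slack}
If $p\leq n$, then $\PP\big(\log\mathcal L(\widehat\theta)-\log\mathcal L(\theta_0)\geq cpq\big)\geq c$.
\end{lemma}

\section{Limitations and Broader Impact}

The constants are absolute but not optimized, and we do not derive a limit distribution. Theorem \ref{minimax} concerns neighbourhoods as large as the error of the MLE. It does not exclude gains from shrinkage on smaller parameter sets, such as weak signals with $p\gg n$. The theorems assume independent Gaussian observations. Lemmas \ref{pert} and \ref{ball} and inequality \eqref{z} are deterministic, so they remain available for dependent data, but matching lower bounds in that setting are open. The work is theoretical and we foresee no adverse societal effect.

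\section{Conclusion}

The quantity \eqref{Psi} describes the error of the PPCA maximum likelihood estimator modulo rotations over the whole range in which the estimator is defined, and it is also the local minimax risk. The likelihood ratio criterion of Wald and Redner has its own threshold, given by \eqref{Lambda}. In a fixed model both quantities tend to zero, which recovers the theorem of Datta and Chakrabarty. In growing models the MLE can be consistent when that criterion no longer guarantees consistency.

\appendix
\section{Appendix}

\subsection{Counterexample: in growing dimension, a likelihood ratio of at least one does not imply consistency}

Take $\sigma_0=1$, $q=1$, $t=0$ and $\lambda_1=p=\lceil n^{2/3}\rceil$. Then $\Psi\asymp n^{-1/3}$, so the MLE is consistent. On the other hand, $\alpha^2=p/n\to0$ and $\Lambda(\alpha)\asymp n^{1/3}$. By Theorem \ref{wald}(b), with probability bounded away from zero there is a parameter with $\mathcal L(\theta)\geq\mathcal L(\theta_0)$ at quotient distance at least $cn^{1/6}$ from the truth.

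\subsection{Proofs of auxiliary lemmas}

\begin{proof}[Proof of Lemma \ref{scale}]
(a) Equation \eqref{b} gives $\gamma\leq b\leq\gamma+\gamma/b$, and hence $b\leq\gamma+\sqrt\gamma$. Keeping only the indices greater than $q$ gives $b\geq m/(nb)$. Keeping the indices $i\geq j$ gives $b\geq\gamma_j/K_j$, so $K_j^2\geq bK_j\geq\gamma_j$.

(b) If $b\leq1$, then $\ell_j/K_j\leq\min(1/b,\beta_j)$ and $\beta_j\leq2/b$, while \eqref{b} says that $\sum_{j\leq p}\beta_j=nb$. If $b>1$, then $\ell_j/K_j\leq1$ and $\beta_j\leq2$. In that case $\tr\Gamma\leq q+p/b\leq2n$ and $\sum_{j\leq q}\beta_j\leq2n$.

(c) Let $V_0$ be the last sum in \eqref{Psi}. Put $V=\sum_{j\leq q}\gamma_j/K_j$ and $g=\sum_{j\leq q}1/K_j$. By (a), $\lambda_j+\sqrt{\gamma_j}\leq2K_j$, so $V\leq2V_0$. Multiplying \eqref{b} by $bg$ gives
\[
b^2g=\gamma bg+\frac{bg^2}n+\frac{mg}n .
\]
Here $bg\leq q$, $mg/n\leq V$, and
\[
\frac{bg^2}n\leq\frac2n\sum_{j\leq q}\frac1{K_j}\sum_{i=j}^q\frac b{K_i}\leq2V .
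\]
Thus $b^2g\leq q\gamma+3V\leq6\Psi$.

The $j$th term of $V_0$ is at most $\gamma_j/K_j$ if $\sqrt{\gamma_j}\geq b$. Otherwise it is at most $b^2/K_j$, because $y^2/(\lambda_j+y)$ increases with $y$. So $V_0\leq V+b^2g\leq q\gamma+4V$, and $q\gamma+V_0\asymp q\gamma+V$. Finally, expanding $\ell_i\beta_j$ gives
\[
\Phi=\sum_{j\leq q}\gamma_j+\frac1n\sum_{i\leq q}i\lambda_i+V+\frac1n\sum_{j\leq q}\sum_{i\geq j}\frac{\lambda_i}{K_j}.
\]
The first term lies in $[q\gamma/2,q\gamma]$ and the last lies in $[0,q\gamma]$. Hence $\Phi\asymp\Psi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{conc}]
The matrix $K^{-1/2}SK^{-1/2}$ is a Gaussian sample second moment matrix with mean $\Gamma$. The first claim follows from (G1) and Lemma \ref{scale}(b).

For the second, replace $K$ by $M+aI$. The mean $(M+aI)^{-1}\Sigma$ has norm at most $1/a$ and trace at most $\tr\Gamma\leq2nb$. Use (G1) with $u=c_1na^2$, so that $y\leq(2/C_1+c_1)a$. The resulting bound $C(\sqrt{y/a}+y)$ is at most $1/2$ if we choose $c_1$ small and then $C_1$ large. The condition $u\geq1$ holds because $u\geq c_1C_1^2nb^2\geq c_1C_1^2$.
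\end{proof}

\begin{proof}[Proof of Lemma \ref{pert}]
Let $A=M+aI$ and $\widehat A=A+E\succeq A/2$. Their eigenvalues are $a_j=\lambda_j+a$ and $\widehat a_i=\delta_i-1+a\geq a_i/2$, with eigenvectors $e_j$ and $u_i$. On $\mathcal E_a$ we have $\|E_{22}\|\leq a/2$ and $\delta_p\geq1-a/2$. By \eqref{inter}, $s$ and all $\delta_i$ with $i>q$ lie within $a$ of $1$. Hence $|\hl_i-(\delta_i-1)|\leq a$ for every $i\leq p$.

For $x,y\geq0$, considering the cases $x+y\geq a$ and $x+y<a$ shows that
\[
(\sqrt x-\sqrt y)^2\leq2\,\frac{(x-y)^2+a^2}{x+y+a}.
\]
Apply this to $x=\hl_i$ and $y=\lambda_j$, noting that $\widehat a_i+a_j\leq3(\hl_i+\lambda_j+a)$. Let $P_{ij}=(u_i^Te_j)^2$. Pairs with $i,j>q$ contribute nothing to the upper bound in Lemma \ref{metric}(a). Since $(\delta_i-\ell_j)u_i^Te_j=u_i^TEe_j$, we obtain
\[
\hr^2\lesssim\sum_{\min(i,j)\leq q}\frac{(u_i^TEe_j)^2+a^2P_{ij}}{\widehat a_i+a_j}.
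\]
As $P$ is doubly stochastic, the terms containing $a^2P_{ij}$ sum to at most
\[
a^2\sum_{j\leq q}\Big(\frac1{a_j}+\frac1{\widehat a_j}\Big)\leq3a^2\sum_{j\leq q}\frac1{a_j}.
\]

Write $E=E'+E''$, where $E''$ is $E_{22}$ padded with zeros. Since $E''e_j=0$ for $j\leq q$, the contribution of $E''$ involves only $i\leq q$. It is at most a constant times $\sum_{i\leq q}\|E''u_i\|^2/\widehat a_i\leq a^2\sum_{i\leq q}1/a_i$.

For $E'$ we extend the sum to all pairs. On $\RR^{p\times p}$ with the trace inner product, consider the positive definite operators $\widehat{\mathcal T}(Y)=\widehat AY+YA$ and $\mathcal T(Y)=AY+YA$. Since $\widehat{\mathcal T}\succeq\mathcal T/2$,
\[
\sum_{i,j}\frac{(u_i^TE'e_j)^2}{\widehat a_i+a_j}=\langle E',\widehat{\mathcal T}^{-1}E'\rangle\leq2\langle E',\mathcal T^{-1}E'\rangle=2\sum_{i,j}\frac{(E'_{ij})^2}{a_i+a_j}\leq4\sum_{j\leq q}\sum_{i\geq j}\frac{E_{ij}^2}{a_j}.\qedhere
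\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{nuc}]
Let $A=F_{J_1J_2}$. Then $\EE\|A\|_F^2=|J_1||J_2|/n\asymp N^2/n$. By (G1) on the coordinates $J_1\cup J_2$, we have $\EE\|A\|^4\lesssim(N/n)^2$. H\"older's inequality, applied to the singular values and then to the expectation, gives
\[
\EE\|A\|_F^2\leq(\EE\|A\|_1)^{2/3}(N\,\EE\|A\|^4)^{1/3}.
\]
So $(\EE\|A\|_1)^2\gtrsim N^3/n$. Also $\EE\|A\|_1^2\leq N\EE\|A\|_F^2\leq N^3/n$. The Paley--Zygmund inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ball}]
Put $\zeta=\alpha/\sqrt m$. Since $\Sigma\succeq I$, we have $\|\Sigma_\theta^{-1}-\Sigma^{-1}\|_F\leq\alpha$. The $m$ largest eigenvalues of these two inverses equal $\sigma^{-2}$ and $1$, respectively. The Hoffman--Wielandt inequality gives $|\sigma^{-2}-1|\leq\zeta$. Thus $\sigma^2\leq2$ and $|\sigma^2-1|\leq2\zeta$.

Let $WW^T$ have eigenvalues $\lambda_i'$ and eigenvectors $v_i$. Put $\ell_i'=\lambda_i'+\sigma^2$, $P_{ij}=(v_i^Te_j)^2$ and $g_{ij}=|\ell_i'-\ell_j|$. Then
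\begin{equation}\label{stein}
\sum_{i,j}\frac{g_{ij}^2}{\ell_i'\ell_j}P_{ij}=\tr(\Omega+\Omega^{-1}-2I)\leq2\alpha^2 .
\end{equation}
Fix $\tau\geq4\zeta$. Let $k(\tau)=\#\{j\leq q:\lambda_j<\tau\}$, and let $U=\sum_{j\leq q}\zeta^2/(\lambda_j+\zeta)$ be the last term of \eqref{Lambda}. Split the upper bound in Lemma \ref{metric}(a) as $B_1+B_2$, where $B_1$ collects the pairs with $\lambda_i'+\lambda_j\geq\tau$.

We always have $|\lambda_i'-\lambda_j|\leq g_{ij}+2\zeta$. For a pair in $B_1$ with $j>q$, this gives $\lambda_i'\leq2g_{ij}$, because $\lambda_i'\geq4\zeta$. So every pair in $B_1$ satisfies
\[
(\sqrt{\lambda_i'}-\sqrt{\lambda_j})^2\leq\frac{(\lambda_i'-\lambda_j)^2}{\lambda_i'+\lambda_j}\lesssim\frac{g_{ij}^2}{\lambda_i'+\lambda_j}+\frac{\zeta^2\,\mathbf 1\{j\leq q\}}{\lambda_j+\zeta},
\qquad
\frac{\ell_i'\ell_j}{\lambda_i'+\lambda_j}\leq2\Big(\ell_1+\frac1\tau\Big).
\]
By \eqref{stein}, $B_1\lesssim\alpha^2(\ell_1+1/\tau)+U$.

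A pair in $B_2$ contributes at most $\tau P_{ij}$, and nothing if $i,j>q$. The pairs with $j\leq q$ contribute at most $\tau k(\tau)$ in total. By double stochasticity, the remaining pairs contribute at most
\[
\tau\sum_{i\leq q<j}P_{ij}=\tau\sum_{j\leq q<i}P_{ij}\leq\tau k(\tau)+\sum_{i>q,\ \lambda_j\geq\tau}\lambda_jP_{ij}\leq\tau k(\tau)+B_1 .
\]
Consequently
\[
\rho(W,W_0)^2\lesssim\alpha^2\ell_1+\alpha^2/\tau+\tau k(\tau)+U .
\]

Take $\tau=\max(\tau_*,4\zeta)$, where $\tau_*=\min_{j\leq q}\max(\lambda_j,\alpha/\sqrt{q-j+1})$. The quantity $\alpha^2/\tau_*$ is at most twice the middle term of \eqref{Lambda}. If $\tau=4\zeta$, then $\tau k(\tau)\leq20U$. If $\tau=\tau_*$ and $k=k(\tau)\geq1$, then $\lambda_{q-k+1}<\tau_*$. This forces $\alpha/\sqrt k\geq\tau_*$, so $\tau k\leq\alpha^2/\tau_*$. In all cases $\rho(W,W_0)^2\lesssim\Lambda(\alpha)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{slack}]
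Recall that $h(y)=y-1-\log y$. Almost surely $S$ is invertible. Since $v=s$ minimizes $\sum_{j>q}h(\delta_j/v)$,
\[
\frac2n\log\frac{\mathcal L(\widehat\theta)}{\mathcal L(\theta_0)}=\tr h(I+F)-\sum_{j>q}h(\delta_j/s)\geq\tr h(I+F)-\sum_{j>q}h(\delta_j).
\]
Write $h=h_++h_-$, where $h_+(y)=h(\max(y,1))$ is convex and nondecreasing, and $h_-(y)=h(\min(y,1))$ is nonincreasing.

As $\Sigma\succeq I$, each $\delta_j$ is at least the $j$th eigenvalue of $I+F$. So $\sum_{j>q}h_-(\delta_j)\leq\tr h_-(I+F)$. Next, $S_{22}=(I+F)_{22}$. Interlacing, followed by Jensen's inequality in an eigenbasis of $S_{22}$, gives
\[
\sum_{j>q}h_+(\delta_j)\leq\tr h_+(S_{22})\leq\sum_{j>q}[h_+(I+F)]_{jj}.
\]
Therefore
\[
\frac2n\log\frac{\mathcal L(\widehat\theta)}{\mathcal L(\theta_0)}\geq Y:=\sum_{j\leq q}[h_+(I+F)]_{jj},
\]
and the law of $Y$ does not depend on $\theta_0$.

We have $0\leq Y\leq q\|F\|^2$, so $\EE Y^2\lesssim(q\gamma)^2$ by (G1). Let $F_+$ be the positive part of $F$. Since $\EE\tr F=0$, Lemma \ref{nuc} with $N=p$ gives $\EE\tr F_+=\frac12\EE\|F\|_1\gtrsim p\sqrt\gamma$. By symmetry of the coordinates and Jensen's inequality,
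\[
\EE Y=\frac qp\,\EE\tr h(I+F_+)\geq q\,h\big(1+p^{-1}\EE\tr F_+\big)\gtrsim q\gamma .
\]
The Paley--Zygmund inequality gives $\PP(Y\geq cq\gamma)\geq c$, which is the claim.
\end{proof}

\end{document}
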